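# How much can projections improve k–NN rules? Exact constants at a sharp boundary in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the random projection nearest neighbor rule (RP$k$NN) of Fraiman, Justel and Svarc when two classes are separated by a smooth curve $\Gamma$ in the unit square and labels are flipped independently with probability $q<1/2$. For uniform features and suitably growing parameters, its excess risk is asymptotic to $|\Gamma|/\sqrt{n\log n}$, while that of $k$–NN is at least $c/\sqrt n$ for every nonrandom $k$. The constant $1$ is asymptotically minimax among all weighted votes whose weights ignore the labels and do not change when a sample point is reflected through the query. Without this symmetry, the exact minimax constant is $2\sqrt{q(1-q)}$. Selecting the direction by leave–one–out escapes these bounds: in the same model in $\mathbb R^p$, $p\ge2$, it gives excess risk $O(n^{-2/(p+1)}\log^6n)$.

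*Key words and phrases:* Label Noise; Minimax Constant; Nearest Neighbors; Random Projections.

## 1 Introduction

Many classification rules let the training data vote on the label of a new point, with weights determined by their positions. The $k$–NN rule gives equal weights to the $k$ closest points. Fraiman, Justel and Svarc (2008) proposed to take a larger *district* of $rk$ neighbors, project it on random lines, and average the one–dimensional $k$–NN votes. They proved universal consistency for fixed $r$, and observed a gain over $k$–NN in a planar example with mislabeled data. Their theorem does not say how large such a gain can be.

The sharp results on weighted neighbors that we know concern smooth class probabilities. There, Samworth (2012) showed that the best nonnegative weights reduce the excess risk of $k$–NN by at most about 8%. Weights proportional to a negative power of the distance were studied by Belkin, Hsu and Mitra (2018). For exponents below $p/3$ in dimension $p$, Xing, Song and Cheng (2022) found that they change only the constant. For functions with a jump, lower bounds for linear estimators are due to Korostelev and Tsybakov (1993) and Imaizumi and Fukumizu (2022). These bounds concern squared error, and do not limit the accuracy of the sign of the estimate.

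In this paper we determine the gain for a sharp smooth boundary in the plane with independent label noise. With $r\to\infty$, RP$k$NN improves on the *rate* of $k$–NN by a factor $\sqrt{\log n}$. For uniform features, no label–independent choice of rank weights, symmetric kernel or RP$k$NN parameters has a better minimax constant. The explanation comes from a classical fact in tomography: averaging thin strips through a point produces the kernel $1/\|u\|$ (Natterer, 1986). This is also the shape of the signal that a small displacement of the boundary leaves at distance $\|u\|$, when its orientation is unknown.

Section 2 describes the model and the rules. Section 3 gives the excess risk of RP$k$NN, and Section 4 compares it with $k$–NN. Section 5 finds the two minimax constants. Section 6 shows what is gained when the labels are used to choose the direction.

## 2 Classification Rules

Let $X$ take values in $Q=[0,1]^p$, $p\geq2$, with a density $f$ that is positive and Lipschitz on $Q$. For $\tau>0$, let $\mathcal G_\tau$ be the family of nonempty compact sets $G\subset[\tau,1-\tau]^p$ with $C^2$ boundary $\Gamma$ such that, at each point of $\Gamma$, one tangent open ball of radius $\tau$ lies in $G$ and the other in its complement. Normal coordinates are one–to–one within distance $\tau$ of $\Gamma$, with Jacobian $1+O(t)$ at distance $t$. The surface measure $|\Gamma|$ is bounded above and below on $\mathcal G_\tau$.

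Put $g^*=1$ on $G$ and $g^*=-1$ elsewhere. The label is $Y=g^*(X)\xi$, where $\xi=\pm1$ is independent of $X$ and $P(\xi=-1)=q\in[0,1/2)$. This is the noise model of Angluin and Laird (1988). With $a=1-2q$, the excess risk of a classifier $g_n$ based on $n$ independent pairs $(X_i,Y_i)$ is

$$R_n(G)=E(L_n)-L^*=a\int P\big(g_n(x)\ne g^*(x)\big)f(x)\,dx. \tag{2.1}$$

Positive constants $c,C$ may depend on $p,f,q,\tau$ and may change from line to line. An event is *very likely* if it fails with probability $O(n^{-A})$ for every $A$, uniformly in $x$ and $G$. The standard normal distribution function is $\Phi$.

### 2.1 Linear rules and even rules

A rule is *linear* if $g_n(x)=1$ exactly when

$$S=W_0+\sum_{i=1}^nW_iY_i>0,$$

where the real weights $W_i$ depend only on $x$, on $X_1,\dots,X_n$ and on an independent randomization. This includes the weighted votes of Stone (1977).

A linear rule is *even* if its weights depend on each $X_i$ only through the unordered pair $\{X_i,2x-X_i\}$. Weighted nearest neighbor rules and symmetric kernel rules are even, whatever the signs of their weights. Tuning that uses the labels, such as cross–validation, is not covered by either definition.

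### 2.2 The RP$k$NN rule

The district of $x$ consists of its $m=rk$ nearest neighbors. Draw independent uniform unit vectors $\theta_1,\dots,\theta_N$. For each $j$, select the $k$ district points with the smallest $|\langle X_i-x,\theta_j\rangle|$. Set $W_0=0$, and let $W_i$ be the number of times that $X_i$ is selected, divided by $Nk$. This rule is even, with $\sum W_i=1$ and $0\le W_i\le 1/k$.

We record some facts for $k/\log n\to\infty$ and $m/n\to0$. Let $\rho$ be the distance from $x$ to its $(m+1)$–th neighbor. By Chernoff's bound, very likely $\rho\asymp(m/n)^{1/p}$. If $x$ is farther than $\rho$ from $\Gamma$, Hoeffding's inequality bounds the probability of a wrong vote by $e^{-a^2k/2}$. This holds for each direction and for their average. Thus only points at distance $t\le C(m/n)^{1/p}$ from $\Gamma$ matter. We treat $x\in G$, the other side being symmetric.

Condition on a value of $\rho$ in its very likely range. The rescaled district points $U_i=(X_i-x)/\rho$, taken in random order, are independent. Their density is $1+O(\rho)$ times the uniform density on the unit ball. Let $e$ be the outer normal at the point of $\Gamma$ nearest to $x$, and put $b=t/\rho$, $\kappa=\rho/\tau$. The two tangent balls give, for $\|u\|\le1$,

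$$g^*(x+\rho u)=\begin{cases}1&\text{if }\langle u,e\rangle<b-\kappa,\\-1&\text{if }\langle u,e\rangle>b+\kappa.\end{cases}\tag{2.2}$$

Let $\bar g(u)=\{g^*(x+\rho u)+g^*(x-\rho u)\}/2$. For $b>\kappa$ we obtain

$$I_{\{|\langle u,e\rangle|<b-\kappa\}}\le\bar g(u)\le I_{\{|\langle u,e\rangle|\le b+\kappa\}},\qquad E\big(Y_i\mid\{U_i,-U_i\}\big)=a\bar g(U_i)+O(\rho).\tag{2.3}$$

## 3 Excess risk of the RP$k$NN rule

Besides the inequalities of Chernoff, Hoeffding and McDiarmid (see Devroye, Györfi and Lugosi, 1996), we use two classical results, both in Petrov (1995).

**Lemma 1.** *Let $Z$ be a sum of independent variables $Z_i$. The following hold with an absolute constant $C$.*

*(i) (Berry–Esseen) If $|Z_i-EZ_i|\le w$ and $\operatorname{Var}Z=v^2>0$, the distribution function of $(Z-EZ)/v$ differs from $\Phi$ by at most $Cw/v$.*

*(ii) (Kolmogorov–Rogozin) If $L$ of the $Z_i$ give mass at most $1-\delta$ to every closed interval of length $w$, then $Z$ gives mass at most $C/\sqrt{\delta L}$ to every such interval.*

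**Theorem 1.** (Excess risk of RP$k$NN) *Let $p=2$. Assume that $r\to\infty$, $r\le\min(k,N)$, $k/\log n\to\infty$ and $m^2\log r/n\to0$. Then, uniformly in $G\in\mathcal G_\tau$,*

$$R_n(G)=\frac{1+o(1)}{2\sqrt{n\log r}}\int_\Gamma\sqrt f .$$

*In particular, if $f=1$ and $k=r=N=\lfloor n^{1/4}/\log n\rfloor$, then $R_n(G)\sim|\Gamma|/\sqrt{n\log n}$.*

**Proof of Theorem 1.** Put $\Lambda=\log r$, $\sigma^2=\Lambda/(2m)$ and $\beta=(m\Lambda)^{-1/2}$. We work as in Section 2.2. Very likely $\pi nf(x)\rho^2=(1+o(1))m$, and we condition on such a $\rho$. The assumptions give

$$\sigma\asymp\beta\Lambda,\qquad 1/k=o(\sigma),\qquad\beta=o(1/r),\qquad\rho+\kappa=o(\beta).$$

*Step 1: the weights.* As $h\to0$, the strip $\{|\langle u,\theta\rangle|\le h\}$ has probability $(1+o(1))4h/\pi$. Take $h_\pm=(1\pm\varepsilon_n)\pi/(4r)$, where $\varepsilon_n\to0$ slowly enough. Let $\mathcal E$ be the event that, for every $\theta$, the strip of half–width $h_-$ contains at most $k$ district points and that of half–width $h_+$ contains at least $k$. Chernoff's bound, applied to $m$ equally spaced directions, shows that $\mathcal E$ is very likely. On $\mathcal E$,

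$$K_-(U_i)\le W_i\le K_+(U_i),\qquad K_\pm(u)=\frac1{Nk}\sum_{j=1}^NI_{\{|\langle u,\theta_j\rangle|\le h_\pm\}}.$$

Define $V_\pm=\sum_iK_\pm(U_i)^2$ and $M_\pm(b)=\sum_iK_\pm(U_i)I_{\{|\langle U_i,e\rangle|\le b\}}$. We claim that

$$EV_\pm\sim\sigma^2,\qquad V_\pm=(1+o_P(1))\sigma^2,\qquad M_\pm(b)=\frac2\pi b\Lambda+o_P(\sigma)\ \text{ for }b\asymp\beta.\tag{3.1}$$

Drop the signs and write $\Theta=(\theta_1,\dots,\theta_N)$. Let $\psi(y)=(2/\pi)\arcsin(\min(y,1))$. Then $\psi(y)\le y$, and $\psi(y)=(2/\pi)y(1+O(y^2))$ on $[0,1]$. Hence, for $0<b\le h\to0$,

$$\int_0^1\psi(h/s)\psi(b/s)\,2s\,ds\sim\frac8{\pi^2}hb\log\frac1h.\tag{3.2}$$

The variable $K(u)$ has mean $\bar K(u)=\psi(h/\|u\|)/k$ and variance at most $\bar K(u)/(Nk)$. Therefore

$$E\sum_i\big(K(U_i)-\bar K(U_i)\big)^2\le\frac C{Nk}\le \frac Cm=o(\sigma^2).$$

By (3.2), $\sum_i\bar K(U_i)^2$ has mean $(1+o(1))\sigma^2$. Its terms are independent and at most $k^{-2}=o(\sigma^2)$. This proves both claims on $V$.

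Also by (3.2), $EM(b)\sim(2/\pi)b\Lambda\asymp\sigma$. Given $\Theta$, the terms of $M(b)$ are independent and at most $1/k$, so $E\operatorname{Var}(M\mid\Theta)\le EM/k=o(\sigma^2)$. Moreover,

$$E(M(b)\mid\Theta)=\frac1N\sum_{j=1}^N r\,P\big(|\langle U_1,\theta_j\rangle|\le h,\ |\langle U_1,e\rangle|\le b\mid\theta_j\big).\tag{3.3}$$

This is an average of independent variables in $[0,Crb]$. Its variance is at most $(Crb/N)EM=o(\sigma^2)$, which completes (3.1).

*Step 2: points with $b\asymp\beta$.* Let $\mathcal F$ be generated by $\Theta$ and the pairs $\{U_i,-U_i\}$. The weights and $\mathcal E$ are $\mathcal F$–measurable, and the labels are independent given $\mathcal F$. By (2.3) and (3.1),

$$E(S\mid\mathcal F)=\frac{2a}\pi b\Lambda+o_P(\sigma).$$

On $\mathcal E$ we have $\sum W_i^2E(Y_i\mid\mathcal F)^2\le2M_+(b+\kappa)/k+C\rho^2V_+=o_P(\sigma^2)$. Hence $\operatorname{Var}(S\mid\mathcal F)=(1+o_P(1))\sigma^2$. Since $W_i\le1/k=o(\sigma)$, Lemma 1(i) gives

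$$P\big(g_n(x)\ne g^*(x)\big)=\Phi\Big(-at\sqrt{8nf(x)\Lambda/\pi}\Big)+o(1).\tag{3.4}$$

*Step 3: points with $\beta\le b\le C$.* Let $\alpha_j$ be the absolute sine of the angle between $\theta_j$ and $e$. Two central strips of half–widths $h\le h'$, with $h\le1$ and absolute sine $\alpha$ between them, share a rectangle in the unit disc with sides $h$ and $\min(1,h'/\alpha)$. By (3.3),

$$\mu_b:=E(M_-(b/2)\mid\Theta)\ge\frac{cb}N\sum_j\frac1{r^{-1}+b+\alpha_j}\ge cb.$$

The variable $Z=N^{-1}\sum_j(r^{-1/2}+\alpha_j)^{-1}$ has $EZ\ge c\Lambda$ and $\operatorname{Var}Z\le r^{-1/2}EZ$. So the event $B=\{Z<EZ/2\}$ has probability at most $Cr^{-1/2}$. Outside $B$, we have $\mu_b\ge cb\Lambda$ whenever $b\le r^{-1/2}$.

Let $v=m\int_{\|u\|\le1}K_+^2$. It depends only on $\Theta$, and $Ev\le C\sigma^2$. Both $\operatorname{Var}(M_-(b/2)\mid\Theta)$ and $E(V_+\mid\Theta)$ are at most $Cv$. On $\mathcal E\cap\{M_-(b/2)\ge\mu_b/2\}$, we have $E(S\mid\mathcal F)\ge a\mu_b/4$ and $\operatorname{Var}(S\mid\mathcal F)\le V_+$. Two applications of Chebyshev's inequality yield

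$$P(S\le0,\ \mathcal E\mid\Theta)\le\min(1,Cv/\mu_b^2).$$

Put $z=t\sqrt{n\Lambda}\asymp b/\beta$, and integrate the expectation of this bound over $z\ge T$ along a fixed normal, for a large constant $T$. There are three contributions.

- Outside $B$, the range $b\le r^{-1/2}$ gives at most $\int_T^\infty Cz^{-2}dz=C/T$.
- The range $b>r^{-1/2}$ has $z\ge c\sqrt{k\Lambda}$, and gives at most $C\Lambda^2/\sqrt{k\Lambda}=o(1)$.
- The event $B$ gives at most $CE(I_B\sqrt v)/\beta\le C\Lambda r^{-1/4}=o(1)$.

*Step 4: integration.* The range $z\le1/T$ contributes at most $1/T$, and (3.4) is uniform on $1/T\le z\le T$. All bounds are uniform in $G$ and in the chosen normal. Let $n\to\infty$ and then $T\to\infty$ in (2.1). Since $\int_{\mathbb R}\Phi(-\lambda|t|)dt=\sqrt{2/\pi}/\lambda$, the contribution per unit length of $\Gamma$ is asymptotic to

$$af\,\frac{\sqrt{2/\pi}}{a\sqrt{8nf\Lambda/\pi}}=\frac{\sqrt f}{2\sqrt{n\Lambda}}.\qquad\blacksquare$$

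## 4 Comparison with the $k$–NN rule

The next bound holds for each boundary, so $k$ may be chosen with full knowledge of the distribution.

**Theorem 2.** (Lower bound for $k$–NN) *Let $p=2$. For all large $n$, all nonrandom $1\le k\le n$ and all $G\in\mathcal G_\tau$, the $k$–NN rule has $R_n(G)\ge c/\sqrt n$.*

**Proof of Theorem 2.** Let $x,x'$ lie on one normal, on opposite sides of $\Gamma$, each at distance $d/2$ from it. We show that they receive the same label with probability at least $1/2$ when $d\le c/\sqrt n$. One of them is then misclassified, and (2.1) gives the result. This is clear for $k=n$, so assume $k<n$.

Let $\rho$ be the distance from $x$ to its $(k+1)$–th neighbor. Let $D$ count the $k$ nearest neighbors of $x$ that are not among those of $x'$. By the triangle inequality, each such point is at distance at least $\rho-2d$ from $x$. Since $Q$ is convex, this shell occupies at most a fraction $4d/\rho$ of $B(x,\rho)\cap Q$. Hence $E(D\mid\rho)\le Ckd/\rho$.

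The mass of $B(x,\rho)$ is at most $C\rho^2$. It has a Beta$(k+1,n-k)$ law, so its reciprocal has mean $n/k$. It follows that $ED\le Cd\sqrt{nk}$.

Given $\rho$, the sum $Z$ of the $k$ labels voting at $x$ is a sum of independent, identically distributed signs. Thus $P(|Z|\le2y)\le Cy/\sqrt k$ for $y\ge1$. Indeed, this follows from Lemma 1(i) if their mean lies in $[-1/2,1/2]$. Otherwise it follows from Chebyshev's inequality when $y\le k/8$, and is trivial when $y>k/8$.

Different decisions at $x$ and $x'$ require $D\ge1$ and $|Z|\le2D$. Splitting at $D=\delta\sqrt k$ bounds their probability by $Cd\sqrt n/\delta+C\delta$. Choose $\delta$ small, and then $d\sqrt n$ small. $\blacksquare$

When $q=0$, excess risk and error rate coincide. Under the assumptions of Theorem 1, the relative improvement index used by Fraiman, Justel and Svarc, computed from expected error rates, then tends to 100% even against the best $k$.

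## 5 Optimality of the RP$k$NN rule

In this section $p=2$ and $f=1$. The minimax constant of a class $\mathcal C$ of rules is

$$\mathcal M(\mathcal C)=\lim_{\tau\downarrow0}\ \liminf_{n\to\infty}\ \sqrt{n\log n}\ \inf_{g_n\in\mathcal C}\ \sup_{G\in\mathcal G_\tau}\frac{R_n(G)}{|\Gamma|}.$$

The outer limit exists by monotonicity. We need a testing inequality for arbitrary weights, including those for which the normal approximation fails. Its proof separates the largest weights from the rest, a device familiar from the study of threshold functions (Servedio, 2007).

**Lemma 2.** *Fix $S=w_0+\sum w_iY_i$ and $I\subset\{1,\dots,n\}$. Let $\omega$ be random. For each $\omega$, let $P^\pm_\omega$ be product laws on $\{-1,1\}^n$ whose marginals agree outside a set $A_\omega\subset I$. Assume that*

*(i) $\operatorname{Var}Y_i\ge\varsigma^2>0$ for $i\in I\setminus A_\omega$;*

*(ii) $P(i\in A_\omega)\le\eta\le1/4$ for every $i$;*

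*(iii) $\sum d_i^2\le\lambda^2$, where $d_i$ is the average over $\omega$ of $|E^+_\omega Y_i-E^-_\omega Y_i|$.*

*Then, with $C$ depending only on $\varsigma$,*

$$E\big[P_\omega^+(S\le0)+P_\omega^-(S>0)\big]\ge2\Phi\Big(-\frac\lambda{2\varsigma}\Big)-C(1+\lambda)\eta^{1/8}.$$

**Proof of Lemma 2.** Let $I_1$ consist of the $L=\lceil\eta^{-1/2}\rceil$ indices of $I$ with the largest $|w_i|$, or of all of $I$ if it has fewer. Put $I_2=I\setminus I_1$ and $v^2=\sum_{I_2}w_i^2$. Couple the two laws optimally and independently in each coordinate, and set

$$\Delta=\sum_{I_2}|w_i||Y_i^+-Y_i^-|.$$

By the Cauchy–Schwarz inequality, $E\Delta\le\lambda v$.

Except with probability $3\sqrt\eta$, the set $A_\omega$ misses $I_1$ and satisfies $\sum_{A_\omega}w_i^2\le\sqrt\eta\,v^2$. Fix such an $\omega$, and condition on all coupled coordinates outside $I\setminus A_\omega$. Then $\Delta$ is fixed, and $S^\pm=Z+c^\pm$, where $Z=\sum_{I\setminus A_\omega}w_iY_i$ and $|c^+-c^-|\le\Delta$. The sum of the two conditional errors is at least $1-\chi$, with

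$$\chi=\sup_yP(y<Z\le y+\Delta).$$

If $v=0$, then $\chi=0$ and the lemma follows. Otherwise rescale so that $v=1$.

Suppose first that $|w_i|\le\eta^{1/8}$ throughout $I_2$. The part of $Z$ indexed by $I_2$ has variance at least $\varsigma^2(1-\sqrt\eta)$. Applying Lemma 1(i) to that part gives $\chi\le1-2\Phi(-\Delta/2\varsigma)+C\eta^{1/8}$.

Otherwise, $I_1$ has $L$ weights larger than $\eta^{1/8}$ in absolute value. Each of their labels takes both values with probability at least $\varsigma^2/4$. Lemma 1(ii) gives $\chi\le C\eta^{1/4}(1+\Delta\eta^{-1/8})$.

In both cases, $1-\chi\ge2\Phi(-\Delta/2\varsigma)-C(1+\Delta)\eta^{1/8}$. Take expectations, losing at most $3\sqrt\eta$ for the excluded $\omega$. Since $y\mapsto\Phi(-y)$ is convex and decreasing on $[0,\infty)$, Jensen's inequality finishes the proof. $\blacksquare$

**Theorem 3.** (Exact minimax constants) *For $p=2$, $f=1$ and $0\le q<1/2$,*

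$$\mathcal M(\text{even rules})=1,\qquad\mathcal M(\text{linear rules})=2\sqrt{q(1-q)}.$$

*The same holds with $\limsup$ in place of $\liminf$. The first constant is attained by RP$k$NN with $k=r=N=\lfloor n^{1/4}/\log n\rfloor$.*

**Proof of Theorem 3.** Put $\varsigma=1$ for even rules and $\varsigma=2\sqrt{q(1-q)}$ for linear rules. For the lower bounds we may assume $\varsigma>0$. Write

$$\delta=(n\log n)^{-1/2},\qquad H=n^{-1/2},\qquad\ell=n^{-1/4}\log n,\qquad s_0=n^{-1/2}(\log n)^{-1/4}.$$

*Step 1: a random boundary.* We combine the usual perturbation by bumps (Korostelev and Tsybakov, 1993) with a random rigid motion. Fix a small $\varepsilon>0$. Let $G_0$ be a square with smoothly rounded corners, containing the origin and of diameter at most $\varepsilon$. Require that its straight sides form at least a fraction $1-\varepsilon$ of its boundary $\Gamma_0$.

On these sides choose disjoint intervals of length $\ell$, at least $2\ell$ from the ends, with total length at least $(1-2\varepsilon)|\Gamma_0|$. Let $\varphi:[0,1]\to[0,1]$ be smooth, zero near the endpoints, and equal to one on a plateau of length $1-\varepsilon$. Over the $j$–th interval, move the boundary outwards by $\zeta_j\varphi(\cdot/\ell)$, with $\zeta_j$ independent and uniform on $[-H,H]$. Call the resulting set $G_\zeta$.

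Finally, let $G=z+\omega G_\zeta$, where $\omega$ is a uniform rotation and $z$ is uniform on $[2\varepsilon,1-2\varepsilon]^2$, independently. The perturbation tends to zero in $C^2$, since $H/\ell^2\to0$. So for some $\tau=\tau(\varepsilon)$ and all large $n$, we have $G\in\mathcal G_\tau$ and $|\Gamma|\sim|\Gamma_0|$.

*Step 2: reduction to testing.* Average (2.1) over $G$, keeping only $x\in[4\varepsilon,1-4\varepsilon]^2$. For fixed $x$ and $\omega$, substitute $z=x-\omega y$. This preserves Lebesgue measure, allows every $\|y\|\le2\varepsilon$, and gives $G=x+\omega(G_\zeta-y)$.

Keep only those $y$ that lie over the plateau of some interval $j$, at a height $y_2$ with $|y_2|\le(1-\varepsilon)H$. They cover an area of at least $2H(1-4\varepsilon)|\Gamma_0|$. Fix $T>0$ and the other $\zeta_i$, and pair the values $\zeta_j=y_2\pm t$ for $0<t\le T\delta$. Both lie in $[-H,H]$ for large $n$, where $\zeta_j$ has density $1/(2H)$. They give two sets $G^\pm=G_\zeta-y$, with $0\in G^+\setminus G^-$. Therefore

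$$ER_n(G)\ge a(1-20\varepsilon)|\Gamma_0|\int_0^{T\delta}e_n(t)\,dt.\tag{5.1}$$

Here $e_n(t)$ is the infimum, over $x$, $y$ and the other $\zeta_i$, of

$$E_\omega\big[P_{x+\omega G^+}(S\le0)+P_{x+\omega G^-}(S>0)\big].$$

*Step 3: the testing bound.* The sets $G^\pm$ agree outside $B(0,2\ell)$. Inside this disc, in suitable axes, they are the subgraphs of functions $F^\pm$ with

$$F^\pm(0)=\pm t,\qquad0\le F^+-F^-\le2t,\qquad|(F^\pm)'|\le C_\varepsilon H/\ell.$$

Put $\eta=T\delta/s_0+C_\varepsilon H/\ell$, which tends to zero, and let $A=\{u:|u_2|\le\eta\|u\|\}$. If $s_0\le\|u\|\le2\ell$ and $u\notin A$, then exactly one of $\pm u$ belongs to $G^+$, and exactly the same one belongs to $G^-$.

On a circle of radius $s\in[s_0,2\ell]$, the set $A$ consists of two arcs. Along each of them, $s\sin\vartheta-F^-(s\cos\vartheta)$ has derivative of modulus $(1+o(1))s$. On $G^+\setminus G^-$ this function lies in $(0,2t]$. Hence $G^+\setminus G^-$ occupies at most a fraction $(1+o(1))2t/(\pi s)$ of the circle.

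Let $s_i=\|X_i-x\|$, $I=\{i:s_i\le2\ell\}$ and $A_\omega=\{i\in I:X_i-x\in\omega A\}$. The sum of $s_i^{-2}$ over $s_0\le s_i\le2\ell$ has mean $2\pi n\log(2\ell/s_0)$ and variance at most $\pi n/s_0^2$. Since also $ns_0^2\to0$, with probability tending to one

$$\min_is_i\ge s_0,\qquad\sum_Is_i^{-2}=(1+o(1))\frac\pi2\,n\log n.\tag{5.2}$$

For a linear rule, condition on the $X_i$ and on the randomization. The labels are then independent, with variance $4q(1-q)$. For an even rule, condition instead on the pairs $\{X_i,2x-X_i\}$ and on the randomization. The labels are again independent, and those in $I\setminus A_\omega$ are fair signs.

In both cases the conditioning fixes the weights and is independent of $\omega$. On the event (5.2), Lemma 2 applies with

$$d_i\le(1+o(1))\frac{4at}{\pi s_i},\qquad\lambda=(1+o(1))\,2a\sqrt{2/\pi}\;t/\delta.$$

It gives $e_n(t)\ge2\Phi\big(-a\sqrt{2/\pi}\;t/(\varsigma\delta)\big)-o(1)$, uniformly for $t\le T\delta$. Insert this in (5.1), and note that

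$$a\int_0^\infty2\Phi\big(-a\sqrt{2/\pi}\;t/(\varsigma\delta)\big)\,dt=\varsigma\delta.$$

Letting $n\to\infty$, then $T\to\infty$, then $\varepsilon\to0$ proves $\mathcal M\ge\varsigma$ for both classes.

*Step 4: attainment.* Theorem 1 settles the even case. For linear rules, take a square grid of side $h=n^{-1/2}\log n$ with one cell centered at $x$. Keep the cells contained in $Q$ whose centers lie at a distance between $r_0=h\log n$ and $r_1=n^{-1/4}/\log n$ from $x$. On a kept cell, let $K$ be the reciprocal of this distance, and share the weight $h^2K$ equally among its sample points. Put $K=0$ elsewhere, $W_0=0$, and $\Lambda=\log(r_1/r_0)\sim\frac14\log n$.

Very likely, every kept cell holds $(1+o(1))nh^2$ points. Condition on the cell of each observation. The labels are then independent, the mean of $S$ is $a\int Kg^*$, and $\sum W_i^2\sim n^{-1}\int K^2\le(1+o(1))2\pi\Lambda/n$.

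Let $x\in G$ be at distance $t\asymp\delta$ from $\Gamma$. The kernel $K$ is symmetric about $x$, and $r_1^2=o(\delta)$. The first part of (2.3), with radius $2r_1$, shows that $S$ has mean $(1+o(1))4at\Lambda$. The cells meeting $\Gamma$ lie in a strip of width $O(h)$, so they contribute $O(h/(nr_0))=o(1/n)$ to $\sum W_i^2$. Thus $S$ has variance $(\varsigma^2+o(1))2\pi\Lambda/n$.

Since $\max W_i=o(n^{-1/2})$, Lemma 1(i) gives the error probability $\Phi\big(-a\sqrt{2/\pi}\;t/(\varsigma\delta)\big)+o(1)$. If $q=0$, Chebyshev's inequality gives $o(1)$ instead.

For every $t\ge\delta$, the mean of $S$ is at least $c\Lambda\min(t,h)$. This follows from (2.3) for $t\le2r_1$, and from $\int K\ge cr_1$ for larger $t$. Hoeffding's inequality bounds the error probability by $\exp\{-c\min(t,h)^2/\delta^2\}$. We may therefore integrate as in Theorem 1, obtaining $R_n(G)=(\varsigma+o(1))|\Gamma|\delta$ uniformly on $\mathcal G_\tau$. $\blacksquare$

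## 6 Selecting the direction

Fraiman, Justel and Svarc also suggest discarding the directions whose leave–one–out error on the projected district exceeds a cut–off. We consider the most selective variant, which keeps a single direction with the smallest such error. This rule is not linear, so Theorem 3 does not restrict it.

**Theorem 4.** (Rate with a selected direction) *In the model of Section 2, with any $p\ge2$, take $m=\lceil n^{1/(p+1)}\rceil$, $k=\lceil\log^2n\rceil$ and $N=n$. Then this rule satisfies*

$$\sup_{G\in\mathcal G_\tau}R_n(G)\le Cn^{-2/(p+1)}\log^6n.$$

The exponent $2/(p+1)$ is the minimax exponent for twice differentiable boundaries (Korostelev and Tsybakov, 1993).

**Proof of Theorem 4.** Use the notation of Section 2.2, where now $\rho\asymp\kappa\asymp1/m$. It suffices to show that $x$ is very likely classified correctly when $b\ge k^3/m$, since the remaining points lie within $Ck^3/m^2$ of $\Gamma$. A very likely statement about one direction holds for all $N$ directions at once.

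Orient a direction $\theta$ so that $\langle\theta,e\rangle\ge0$, and let $\alpha$ be the sine of its angle with $e$. Then $\|\theta-e\|\le2\alpha$. Put $y_i=\langle U_i,\theta\rangle$.

Very likely, the points voting at $x$ have $|y_i|\le Ck/m$. If $\alpha\le b/4$, they all lie in $G$ by (2.2), and the vote is very likely correct.

The vote is also very likely correct, for any $\alpha$, if $b\ge1/4$. Indeed, given the $(k+1)$–th smallest $|y_i|$, the voters are independent and nearly uniform in a central slab. The ball $\|u\|\le1/8$ occupies a fraction at least $c$ of this slab. By (2.3) their labels have mean at least $c$, and Hoeffding's inequality applies.

It remains to show that, when $b<1/4$, very likely no direction with $\alpha>b/4$ is selected. Let $g_i=g^*(x+\rho U_i)$, and let $\hat Y_i$ be the leave–one–out prediction at the $i$–th point. The number of leave–one–out errors equals

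$$\#\{i:\xi_i=-1\}+Z(\theta),\qquad Z(\theta)=\sum_i\xi_iI_{\{\hat Y_i\ne g_i\}},$$

and the first term does not depend on $\theta$.

Condition on all the $y_i$. Let $J$ consist of the points with $|y_i-b|\le2\alpha+\kappa$, together with the next $k$ points on each side of this interval. Very likely $|J|\le C(m\alpha+k)$. By (2.2), a point outside $J$ has the same value of $g^*$ as all its $k$ projected neighbors. Very likely, all such points contribute zero to $Z(\theta)$.

Since $Nm^{1-p}\asymp n^{2/(p+1)}$, very likely some direction has $\alpha\le1/m$. That direction has $Z(\theta)\le Ck$.

Now let $\alpha>b/4$, so that $m\alpha\ge k^3/4$. Put $y_0=b\langle e,\theta\rangle$. For $|y-y_0|\le\alpha/8$, the slice $\{\langle u,\theta\rangle=y\}$ of the unit ball contains the $(p-1)$–dimensional ball of radius $1/2$ centered at $be+(y-y_0)\theta$. On this smaller ball,

$$\langle u,e\rangle-b=(y-y_0)\langle\theta,e\rangle+\alpha w,$$

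where $w$ is a Euclidean coordinate measured from its center. By (2.2), the parts $w>1/4$ and $w<-1/4$ lie in different classes. Thus, for $|y_i-y_0|\le\alpha/8$, both values of $g_i$ have conditional probability at least $c$. Very likely there are at least $cm\alpha$ such points, and all belong to $J$.

Given the $y_i$, the pairs $(g_i,\xi_i)$ are independent, and $\hat Y_i$ does not involve the $i$–th pair. Each term of $Z(\theta)$ therefore has mean $aP(\hat Y_i\ne g_i)\ge0$, and the sum over $J$ has mean at least $cm\alpha$. This sum depends on at most $Cm\alpha$ pairs, each of which can change it by at most $Ck$. By McDiarmid's inequality, it exceeds half its mean except with probability $\exp(-cm\alpha/k^2)\le e^{-ck}$.

So very likely $Z(\theta)\ge ck^3$. This exceeds $Ck$ for large $n$, and $\theta$ is not selected. $\blacksquare$

## 7 Conclusions

At a sharp smooth boundary in the plane, with independent symmetric label noise, averaging over random projections improves the rate of $k$–NN by a factor $\sqrt{\log n}$. For uniform features, it attains the exact minimax constant of all even rules. Other label–independent weights can reduce that constant by the factor $2\sqrt{q(1-q)}$ and no further. Selecting the direction from the labels gives a polynomial improvement.

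The logarithmic gain grows slowly, and we make no claim about its size in small samples. The clustered mislabeling in the simulation of Fraiman, Justel and Svarc lies outside our model.
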